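# A Universal Polyhedral Problem of Lagrange with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

## Introduction

A convex problem of Lagrange has three natural optimal values: the value furnished by the dual problem, the infimum over arcs of bounded variation, and the infimum over absolutely continuous arcs. Rockafellar proved, under interiority hypotheses, that they agree in the relative interior of the set of attainable endpoint pairs, and that optimal arcs are characterized there by an extended Hamiltonian condition. We show how completely this can fail on the relative boundary, even for polyhedral Lagrangians with constant rational coefficients. For each $d$ we construct *one* such Lagrangian, satisfying those hypotheses, for which *any* three closed convex functions $g_0\le g_1\le g_2$ from $[0,1]^d$ to $[0,1]\cup\{+\infty\}$ appear as the three values along a suitable plane of terminal points. For fixed Lagrangians of this kind, the absence of a gap, the validity of the Hamiltonian condition, and the existence of an absolutely continuous solution turn out to be undecidable. So is reachability for a fixed differential inclusion whose graph is a rational convex polytope.

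## 1. Background

We use the framework of [1] on the interval $[0,1]$. Let $\mathcal A$ be the space of absolutely continuous arcs in $\mathbb R^n$, and $\mathcal B$ the space of arcs of bounded variation. For $x\in\mathcal B$ write $dx=\dot x\,dt+\xi\,d\theta$, with $d\theta$ nonnegative and singular. Every Lagrangian $L(x,v)$ below is closed, proper, convex and independent of time. Its dual is
$$M(p,s)=\sup_{x,v}\{p\cdot v+s\cdot x-L(x,v)\}.$$
The primal and dual state constraint sets $X$ and $P$ are the projections of $\operatorname{dom}L$ and $\operatorname{dom}M$ on their first arguments. For $x\in X$, the recession function $r_L$ of $L(x,\cdot)$ is the support function of $P$. The Lagrange functional on $\mathcal B$ is
$$J_L(x)=\int_0^1L(x,\dot x)\,dt+\int_{[0,1]}r_L(\xi)\,d\theta. \tag{1.1}$$

For $x_0,x_1\in\operatorname{cl}X$, let $f_L(x_0,x_1)$ and $f_L^A(x_0,x_1)$ be the infima of $J_L$ over the arcs from $x_0$ to $x_1$ in $\mathcal B$ and in $\mathcal A$. Both are $+\infty$ at other endpoint pairs. The dual value is
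$$f_L^D(x_0,x_1)=\sup_{p\in\mathcal B}\{x_1\cdot p(1)-x_0\cdot p(0)-J_M(p)\}.$$
By [1, Theorem 1],
$$f_L^D\le f_L\le f_L^A. \tag{1.2}$$

The assumptions of [1] on time dependence hold automatically here. The remaining hypotheses are:

- **(S)** $X$ and $P$ have nonempty interiors.
- **(C)** Some $\bar x\in\mathcal A$ with $J_L(\bar x)<+\infty$ stays in $\operatorname{int}X$.
- **(C′)** Some $\bar p\in\mathcal A$ with $J_M(\bar p)<+\infty$ stays in $\operatorname{int}P$.

An arc is *extremal* if it satisfies the extended Hamiltonian condition of [1, §4] together with some $p\in\mathcal B$, its *coextremal*. Under (S), the following facts are proved in [1, Theorems 2, 3, 3′ and 4].

- **(R1)** If (C) holds, then $f_L^D=f_L^{**}$. At each point of $\operatorname{ri}\operatorname{dom}f_L$, one has $f_L=f_L^A$, and an arc with these endpoints is optimal exactly when it is extremal.
- **(R2)** If (C′) holds, then $f_L=f_L^D$ everywhere. In particular, $f_L$ is lower semicontinuous.
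- **(R3)** The arc $x$ is extremal with coextremal $p$ exactly when their endpoints lie in $\operatorname{cl}X$ and $\operatorname{cl}P$ and
$$J_L(x)+J_M(p)=x(1)\cdot p(1)-x(0)\cdot p(0).$$
By (1.2), $(-p(0),p(1))$ is then a subgradient of $f_L$ at $(x(0),x(1))$.

In finite-dimensional convex analysis, relative interiors can usually be omitted when the data are polyhedral [2, §§20, 23, 31]. One might therefore hope to improve (R1) and (R2) for polyhedral $L$, that is, for continuous linear programs with constant coefficients. Our purpose is to show that such programs already contain all closed convex functions of the kind described above, with arbitrary gaps in (1.2). Constancy of the coefficients is the whole difficulty. With time-dependent data one could simply list the supporting half-spaces of a convex set along the time axis.

Pennanen and Perkkiö [3] developed duality over $\mathcal B$ further for problems of Bolza. For a class of constant-coefficient programs in which the state does not enter the velocity constraints, Shindin and Weiss [4] obtained strong duality and, under nondegeneracy, piecewise linear solutions with jumps only at the ends. Infinitely many switches or costate jumps occur in the examples of Fuller [5] and Robbins [6]. For reachability in linear systems with convex control sets, the lower bounds known to us are reductions from open problems of Skolem type [7], [8]. The undecidability results known to us use nonconvex control sets or piecewise defined dynamics [7], [9]. Our constraints are convex, although they mix state and velocity. A compact convex set having every closed convex subset of a cube as a section was constructed by Grząślewicz [10]. Theorem 1 obtains such a set from finitely many rational inequalities.

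Several ingredients are borrowed. The clock in §2 is a variant of Fuller's spiral. The alternating registers in §3 follow an idea of Branicky [11], and infinite computations in finite time appear in [9]. The coding of stacks in §4 is that of Siegelmann and Sontag [12]. Making a prescribed iteration optimal by strong discounting is in the spirit of Boldrin and Montrucchio [13]. The work here is to enforce all of this by convex constraints that do not depend on time. We do not try to make the state dimension small.

## 2. Linear Systems and a Clock

The symbol $\|\cdot\|$ denotes the maximum norm. Absolute values and inequalities of vectors are componentwise.

A *system* is a finite list of inequalities $\ell_i(x,\dot x)\le0$, where the $\ell_i$ are affine with constant rational coefficients. Equations and convex polyhedral inequalities serve as abbreviations for such lists. The *defect* of the system is
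$$\rho=\max\{0,\ell_1,\ell_2,\dots\},$$
and a *solution* is an arc $x\in\mathcal B$ with $J_\rho(x)=0$. Thus the inequalities hold almost everywhere, and $\ell_i(0,\xi)\le\ell_i(0,0)$ holds $d\theta$-almost everywhere. In particular, a coordinate has no singular part if the system bounds its velocity on both sides in terms of the state.

For $k\ge0$ put
$$t_k=49^{-k},\qquad t_k'=t_k/7,\qquad I_k=[t_k',t_k],\qquad I_k'=[t_{k+1},t_k'].$$
Define $\bar\chi$ on $[0,1]$ by $\bar\chi(0)=0$ and
$$\bar\chi(t)=\tfrac12\left(t-\tfrac25\right)\left(t-\tfrac1{10}\right)\ \text{ on }\left[\tfrac17,1\right],\qquad \bar\chi(t/7)=-\bar\chi(t)/49. \tag{2.1}$$
The quadratic has value $27/100$ and slope $3/4$ at $1$, and value $-27/4900$ and slope $-3/28$ at $1/7$. Hence $\bar\chi$ is well defined and continuously differentiable. Its second derivative is $1$ on each $I_k$ and $-1$ on each $I_k'$.

The *clock* is the following system in $\tau,\chi,\nu\in\mathbb R$ and $m_1,m_2,m_3\in\mathbb R^2$:
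$$
\begin{gathered}
\dot\tau=1,\qquad \dot\chi=\nu,\qquad |\dot\nu|\le1,\\
(|\chi|,|\nu|)\le\dot m_1\le(1,1),\qquad \dot m_2=m_1,\qquad \dot m_3=m_2 .
\end{gathered}\tag{2.2}
$$
Its *standard solution* starts at the origin and has $\chi=\bar\chi$ and $\dot m_1=(|\chi|,|\nu|)$. The terminal point of this solution is rational. Indeed, on $I_0$ the functions $\chi$ and $\nu$ change sign at $2/5$ and $1/4$, so each moment of $|\chi|$ or $|\nu|$ is a geometric series with rational first term and ratio.

**Proposition 1.** *No other solution of (2.2) has the same endpoints as the standard solution.*

*Proof.* Let $\sigma_0$ and $\sigma_1$ be the signs of $\bar\chi$ and its derivative. Since $\sigma_i(t/7)=-\sigma_i(t)$,
$$\int_0^1t^{j-1}\sigma_i\,dt=\frac1j\left(1-\frac{2\zeta_i^{\,j}}{1+7^{-j}}\right),\qquad \zeta_0=\tfrac25,\quad\zeta_1=\tfrac14 .$$
In particular,
$$\int_0^1 t\sigma_0\,dt=\tfrac{429}{1250},\qquad \int_0^1 t^2\sigma_0\,dt=\tfrac{1563}{5375},\qquad \int_0^1 t^2\sigma_1\,dt=\tfrac{3555}{11008}.$$
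Let $\kappa$ be the first of these numbers minus the second, divided by the third. Then $0<\kappa<1/3$. Define
$$\psi(t)=\int_0^t(t-s)s\,\sigma_0(s)\,ds-\kappa\int_0^ts^2\sigma_1(s)\,ds .$$
We have $\psi(1)=0$ and $\psi(t/7)=-\psi(t)/343$, so also $\psi(1/7)=0$. Direct integration gives
$$\frac{\dot\psi(t)}{t^2}=
\begin{cases}
-\dfrac12+\dfrac{2}{625t^2}-\kappa\sigma_1(t),& \frac17<t<\frac25,\\[2mm]
\dfrac12-\dfrac{98}{625t^2}-\kappa,& \frac25<t<1 .
\end{cases}$$
The first expression is at most $-\frac12+\frac{98}{625}+\kappa<0$, and the second is strictly increasing. So $\psi$ first decreases and then increases on $I_0$. It follows that $\psi<0$ inside every $I_k$ and $\psi>0$ inside every $I_k'$.

Now take any solution with the standard endpoints. The terminal values of $m_1,m_2,m_3$ fix the moments of $\dot m_1$ of orders $0$, $1$ and $2$. Consequently
$$\int_0^1\left(t|\chi|+\kappa t^2|\dot\chi|\right)dt\le\int_0^1\left(t|\bar\chi|+\kappa t^2|\dot{\bar\chi}|\right)dt .$$
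The difference $\delta=\chi-\bar\chi$ vanishes with its derivative at both ends. Convexity of the absolute value and two integrations by parts give
$$0\ge\int_0^1\left(t\sigma_0\delta+\kappa t^2\sigma_1\dot\delta\right)dt=\int_0^1\psi\,\ddot\delta\,dt .$$
But $\ddot\delta\le0$ on $I_k$ and $\ddot\delta\ge0$ on $I_k'$, so the last integrand is nonnegative. Hence $\ddot\delta=0$ almost everywhere, and $\chi=\bar\chi$. The value of $m_1(1)$ now forces $\dot m_1=(|\chi|,|\nu|)$. ∎

We shall use the abbreviations
$$u=\dot\nu,\qquad \gamma=3\tau-4\nu,\qquad \gamma'=3\tau+4\nu .$$
Along the standard solution,
$$
\begin{array}{llll}
u=1,&\gamma=t_k-t,&\gamma'=7(t-t_k')&\text{on }I_k,\\
u=-1,&\gamma=7(t-t_{k+1}),&\gamma'=t_k'-t&\text{on }I_k'.
\end{array}\tag{2.3}
$$

## 3. Representation of Sequences by Arcs

Suppose we are given a maximum $\Phi$ of finitely many rational linear forms on $\mathbb R^m\times\mathbb R^m$, and finitely many rational linear forms $\lambda_i,\eta_1,\eta_2,\mu$ on $\mathbb R^m$. Put $Q=\sum_i\lambda_i^2$. Call a sequence $(a_k)_{k\ge0}$ *admissible* if
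$$\|a_k\|\le t_k,\qquad \Phi(a_k,a_{k+1})\le0\qquad\text{for all }k. \tag{3.1}$$
Fix an integer $K\ge9$ such that, for all $a$ and $b$,
$$|\Phi(a,b)|\le\tfrac K2\|(a,b)\|,\qquad \sum_i|\lambda_i(a)|+|\eta_1(a)|+|\eta_2(a)|+|\mu(a)|\le\tfrac K2\|a\| .$$

The state $x$ of the system $\Sigma$ consists of the clock variables, two registers $a,b\in\mathbb R^m$, and a scalar $q$. Its constraints are (2.2) and
$$\|\dot a\|\le K(1-u),\qquad \|\dot b\|\le K(1+u), \tag{3.2}$$
$$\|a\|\le7\tau,\qquad \|a-b\|\le K\gamma,\qquad \Phi(a,b)\le K\gamma', \tag{3.3}$$
$$\dot q\ge\sum_i\big(|\lambda_i(a)|-K\gamma-K(1-u)\big)^+, \tag{3.4}$$
$$\|x\|\le2K,\qquad \|\dot x\|\le2K. \tag{3.5}$$
Thus $\Sigma$ says that $(x,\dot x)$ lies in a rational convex polytope, and all its solutions are Lipschitz. Let $e(a_0,\beta)$ be the state whose clock part is the standard terminal point, with $a=b=a_0$ and $q=\beta/(2K)$.

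**Proposition 2.** *(a) Along any solution of $\Sigma$ from $0$ to $e(a_0,\beta)$, the register $a$ has a constant value $a_k$ on each $I_k$. These values form an admissible sequence with the prescribed first term, and $\sum_kQ(a_k)\le\beta$.*

*(b) Every admissible sequence with $\sum_kQ(a_k)=\beta$ arises from such a solution.*

*Proof.* (a) By Proposition 1, the formulas (2.3) hold. By (3.2), $a$ is constant on $I_k$ and $b$ is constant on $I_k'$. The inequalities (3.3) hold everywhere by continuity. At $t_{k+1}$ we have $\gamma=0$, so the value of $b$ on $I_k'$ is $a_{k+1}$. At $t_k'$ we have $\gamma'=0$ and $7\tau=t_k$, which gives (3.1).

Since $|\lambda_i(a_k)|\le Kt_k/2$ and $I_k$ has length $6t_k/7$,
$$\int_{I_k}\big(|\lambda_i(a_k)|-K(t_k-t)\big)^+dt=\frac{\lambda_i(a_k)^2}{2K}. \tag{3.6}$$
On $I_k'$ the right side of (3.4) vanishes, because there $u=-1$ and $\|a\|\le1$. Integrating (3.4) gives $\sum_kQ(a_k)\le\beta$.

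(b) Use the standard clock. Set $(a,b)=(a_k,a_k)$ at $t_k$ and $(a,b)=(a_k,a_{k+1})$ at $t_k'$. Interpolate linearly, and put $a(0)=b(0)=0$. The speeds are at most $2t_k/(6t_k/49)<2K$, so (3.2) holds.

By convexity it suffices to check (3.3) at the nodes. There it follows from (3.1) and the choice of $K$, because $\gamma'(t_k)=6t_k$ and $\gamma(t_k')=6t_k/7$. Define $q$ by equality in (3.4) and $q(0)=0$. Then (3.6) gives the required terminal value, and (3.5) is clear. ∎

For $\eta$ equal to $\eta_1$, $\eta_2$ or $\mu$, define the convex polyhedral function
$$\eta^\sharp(x,\dot x)=\big(\eta(a)-K(1-u)\big)^+ .$$
Along the solutions in Proposition 2 it is a step function:
$$\eta^\sharp=\eta(a_k)^+\le Kt_k/2\ \text{ on }I_k,\qquad \eta^\sharp=0\ \text{ on }I_k'. \tag{3.7}$$

## 4. Representation of Convex Sets by Sequences

We first put the standard simulation of machines by piecewise affine maps in the form we need.

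**Proposition 3.** *Let $\Gamma$ be a finite alphabet containing an idle letter $*$. There are a rational square matrix $W$ and rational linear forms $o_c$, $c\in\Gamma$, with the following property. For every infinite word $\omega$ over $\Gamma\setminus\{*\}$ there is a vector $z_0$ whose orbit*
$$z_{k+1}=|Wz_k| \tag{4.1}$$
*satisfies these conditions:*

1. *$\|z_k\|\le1$ for all $k$.*
2. *For each $k$, $o_c(z_k)=1$ for one letter $c=c_k$, and $o_c(z_k)=0$ for the others.*
3. *Deleting the idle letters from $c_0c_1\cdots$ leaves $\omega$.*

*If $\omega$ is computable, a rational $z_0$ can be computed from a program for $\omega$.*

*Proof.* Take a machine with finitely many control states, each labelled by the letter it emits, and finitely many binary stacks. Give it two starting states. From the first, it reads an infinite stack in blocks of fixed length and emits the letters coded by the blocks. From the second, it acts as a universal machine and emits the output of the program on its first stack. This is possible because two stacks simulate a tape. Between outputs it emits $*$.

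Code the control state by a unit vector, and a finite or infinite stack $b_1b_2\cdots$ by $\sum_i(2b_i+1)4^{-i}$. This number is $0$, lies in $[\frac14,\frac12]$, or lies in $[\frac34,1]$, according as the stack is empty, begins with $0$, or begins with $1$. Pushing or popping a known symbol is a rational affine operation.

The codes $\zeta$ of configurations therefore lie in finitely many rational boxes $B$, at mutual distances at least $1/4$. On each box, one step of the machine is a rational affine map $F_B$. For all codes, one step is then given by the single componentwise formula
$$F(\zeta)=\sum_B\max\big\{0,\min\{F_B(\zeta),\,1-4\operatorname{dist}(\zeta,B)\}\big\}.$$

This formula is built from rational affine operations and absolute values. Evaluate the absolute values one at a time. In this way $(F(\zeta),1)$ is obtained from $(\zeta,1)$ by finitely many maps $z\mapsto|W_iz|$. Each map but the last reproduces its nonnegative input and appends one new absolute value. The last returns the nonnegative vector $(F(\zeta),1)$.

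Arrange the $W_i$ as the blocks of a cyclic matrix $W$, and start with $(\zeta,1)$ in the first block and zero in the others. Exactly one block is nonzero at each step, and it carries the constant $1$. For $c\ne*$, let $o_c$ be the sum of the coordinates of the first block that belong to control states labelled $c$. Let $o_*$ be the sum of the coordinates reserved for the constant in all blocks, minus the other forms.

All these orbits are bounded by one integer. Divide the orbits by it and multiply the forms by it. Finally, finite stacks have rational codes. ∎

Fix $d\ge1$. Let $\mathcal G$ be the class of lower semicontinuous convex functions
$$g:\mathbb R^d\to[0,1]\cup\{+\infty\}$$
that equal $+\infty$ outside $[0,1]^d$. The constant $+\infty$ is allowed.

A *description* of $g$ is an infinite sequence of vectors $h\in\mathbb Z^{d+2}$ such that, for $(y,r)\in[0,1]^{d+1}$,
$$g(y)\le r\iff h\cdot(1,y,r)\le0\ \text{ for every term }h.$$
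Every $g\in\mathcal G$ has a description, since a compact convex set is an intersection of rational half-spaces.

**Proposition 4.** *There are data $\Phi,\lambda_i,\eta_1,\eta_2,\mu$ as in §3, depending only on $d$, with the following property. Given $g_0,g_1,g_2\in\mathcal G$, there is a vector $z_0$ such that, for every $y\in\mathbb R^d$, the admissible sequences with*
$$a_0=(z_0,y,0,0,1),\qquad \sum_kQ(a_k)\le z_0\cdot z_0 \tag{4.2}$$
*correspond one to one to the numbers $r$ with $g_0(y)\le r\le1$. Each of these sequences has equality in (4.2), and*
$$\tfrac67\sum_kt_k\,\mu(a_k)^+=r. \tag{4.3}$$
*For $i=1,2$ it satisfies $\eta_i(a_0)\le0$, and*
$$\eta_i(a_k)\le0\ \text{ for all }k\iff g_i(y)\le r. \tag{4.4}$$
*If the $g_i$ have computable descriptions, a rational $z_0$ can be computed from programs for them.*

*Proof.* Apply Proposition 3 to the alphabet consisting of $*$, three test letters $\mathsf T_0,\mathsf T_1,\mathsf T_2$, and the digit vectors $c\in\{-1,0,1\}^{d+2}$. Put $o=\sum_co_c$. Choose a rational $\varepsilon\in(0,1/49]$ so small that
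$$Q=z\cdot z-\varepsilon^2\,Wz\cdot Wz$$
is positive definite in $z$. By rational diagonalization and the four-square theorem, $Q$ is a sum of squares of rational linear forms $\lambda_i$.

Write $a=(z,y,r,\alpha,\iota)$ and $b=\varepsilon(z',y',r',\alpha',\iota')$, where the last three coordinates are scalars. Define linear forms $T_*=\alpha$, $T_c=0$ for test letters, and
$$T_c=\frac\alpha2+\frac{c\cdot(o(z),y,r')}{2(d+2)}\qquad\text{for digit vectors }c.$$
Put $\eta_i(a)=\alpha-o(z)+o_{\mathsf T_i}(z)$ for $i=0,1,2$. Let $\Phi(a,b)\le0$ express the homogeneous constraints
$$z'\ge|Wz|, \tag{4.5}$$
$$y'=y,\qquad 0\le y\le o(z)(1,\dots,1),\qquad \iota'=0,\qquad 0\le r'-r\le\iota, \tag{4.6}$$
$$|\alpha'-T_c|\le2\big(o(z)-o_c(z)\big)\quad(c\in\Gamma),\qquad \eta_0(a)\le0. \tag{4.7}$$
Finally let $\mu(a)=7(49-\varepsilon)r/(6\varepsilon)$. None of these data depends on the $g_i$.

Write each term $h$ of a description of $g_i$ as $\sum_{l<N}2^lc^l$ with digit vectors $c^l$. Associate with it the block of letters $c^0\cdots c^{N-1}\mathsf T_i$. Let $\omega$ interleave the blocks of the three descriptions, and take $z_0$ from Proposition 3.

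Consider an admissible sequence satisfying (4.2), and write
$$a_k=\varepsilon^k(z_k,y_k,r_k,\alpha_k,\iota_k).$$
By homogeneity, consecutive vectors in parentheses satisfy (4.5)–(4.7). The bound in (3.1) justifies the rearrangement
$$\sum_kQ(a_k)=z_0\cdot z_0+\sum_k\varepsilon^{2k+2}\big(z_{k+1}\cdot z_{k+1}-Wz_k\cdot Wz_k\big). \tag{4.8}$$
By (4.5), every term of the last sum is nonnegative, and it vanishes only if $z_{k+1}=|Wz_k|$. Thus the convex constraints (4.2) and (4.5) force the nonlinear iteration (4.1), and equality holds in (4.2).

In particular $o(z_k)=1$. By (4.6), $y_k=y\in[0,1]^d$, and $r_k$ has a constant value $r\in[0,1]$ for $k\ge1$. This gives (4.3).

The constraint in (4.7) for the letter $c_k$ says that $\alpha_{k+1}=T_{c_k}$. By induction, $\alpha_k$ and all the $T_c$ stay in $[-1,1]$, so the constraints for the other letters are vacuous.

Each block begins with $\alpha=0$. When its test letter is reached,
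$$\alpha=\frac{2^{-N}}{d+2}\;h\cdot(1,y,r).$$
Moreover, $\varepsilon^{-k}\eta_i(a_k)$ equals $\alpha_k$ if $c_k=\mathsf T_i$, and equals $\alpha_k-1\le0$ otherwise. This proves $\eta_i(a_0)\le0$ and (4.4), for $i=0$ as well. The last constraint in (4.7) therefore says that $g_0(y)\le r$.

Conversely, if $g_0(y)\le r\le1$, these same formulas define a sequence satisfying (4.5)–(4.7), with $\|a_k\|\le\varepsilon^k\le t_k$. It satisfies (4.2) by (4.8). ∎

From now on $\Sigma$ is built from these data. For the initial term in (4.2), write
$$e(a_0,\,z_0\cdot z_0)=e+Ey. \tag{4.9}$$
The fixed injective linear map $E$ places $y$ in the $y$-coordinates of both registers. The point $e$ depends on the $g_i$. When their descriptions are computable, $e$ is rational and can be computed from programs for them.

**Theorem 1.** *For each $d$ there is a rational convex polytope $\Pi$ such that the reachable set*
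$$R=\{x(1): x\in\mathcal A,\ x(0)=0,\ (x,\dot x)\in\Pi\ \text{a.e.}\}$$
*has every closed convex set $C\subset[0,1]^d$ as a section: $C=\{y:e+Ey\in R\}$ for some $e$. One can take $e$ rational if and only if $C$ is defined by a computable sequence of rational linear inequalities.*

*Proof.* Let $\Pi$ be the polytope of $\Sigma$, and apply Propositions 2 and 4 with every $g_i$ equal to the indicator function of $C$. This proves everything except the last "only if".

Let $R_N$ be the set of last points of the finite sequences $0=x^0,\dots,x^N$ for which every pair $(x^i,N(x^{i+1}-x^i))$ is within $2K/N$ of $\Pi$. Rational inequalities defining $R_N$ can be computed by elimination. Averaging $(x,\dot x)$ over subintervals of length $1/N$ shows that $R\subset R_N$.

If a point lies in every $R_N$, a subsequence of the corresponding polygonal arcs converges uniformly, with weakly convergent derivatives. The limit is a solution because $\Pi$ is closed and convex. Hence $R=\bigcap_NR_N$, and substituting $e+Ey$ gives the required inequalities. ∎

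## 5. The Three Optimal Value Functions

Enlarge $\Sigma$ to a system $\Sigma'$ by adding scalar states $j_2,V$ with
$$\eta_2^\sharp\le j_2\le K(1+u),\qquad |dj_2/dt|\le\dot V. \tag{5.1}$$
Enlarge $\Sigma'$ to $\Sigma''$ by adding scalar states $j_1,U_1,U_2$ with
$$\eta_1^\sharp\le j_1\le K(1+u),\qquad |dj_1/dt|\le U_1,\qquad \dot U_1=U_2,\qquad \dot U_2\ge-40U_1. \tag{5.2}$$
The bounds (3.5) are not imposed on the new coordinates. The state $j_2$ may jump. The state $j_1$ may not, but we shall see that it can come arbitrarily close to doing so.

Let $\rho'$ and $\rho''$ be the defects of these systems. Add one more state $w$, with velocity $v_w$, and define
$$L'=\begin{cases}\mu^\sharp&\text{if }v_w\ge\rho',\\+\infty&\text{otherwise,}\end{cases}\qquad\quad
L''=\begin{cases}\mu^\sharp&\text{if }v_w\ge\rho'',\\+\infty&\text{otherwise.}\end{cases} \tag{5.3}$$
These Lagrangians are nonnegative and polyhedral, with constant rational coefficients. The real-valued function $\rho'$ is another such Lagrangian.

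**Proposition 5.** *The Lagrangians $L'$ and $\rho'$ satisfy (S), (C) and (C′). The Lagrangian $L''$ satisfies (S) and (C).*

*Proof.* In each case $X$ is the whole space. Condition (C) holds with all coordinates zero, except that $w$, when present, increases at a sufficiently large constant rate.

For (C′), let $\vartheta=v_w$ in the case of $L'$ and $\vartheta=\rho'$ in the case of $\rho'$. Put $s=\vartheta+v_V/2$. Wherever the Lagrangian is finite, we have $\vartheta\ge0$ and $\vartheta\ge|v_{j_2}|-v_V$. Hence
$$\vartheta\le2s,\qquad |v_V|\le2s,\qquad |v_{j_2}|\le4s.$$
By (3.5), the velocities belonging to $\Sigma$ have size at most $2K+\vartheta$. Thus $\|v\|\le2K+4s$.

Let $\bar p$ have $V$-coordinate $-1/2$, $w$-coordinate $-1$ when present, and other coordinates zero. For either Lagrangian $L$,
$$L(x,v)-\bar p\cdot v\ge s\ge\tfrac14\|v\|-\tfrac K2 .$$
So $M(p,0)\le K/2$ for all $p$ near $\bar p$. The constant arc $\bar p$ satisfies (C′), and (S) follows.

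For $L''$, suppose the recession function is finite at both $\xi$ and $-\xi$. Then $\xi_w=0$ and $r_{\rho''}(\pm\xi)=0$. By (3.5), (5.1) and (5.2), this forces $\xi=0$. Since the recession function is the support function of $P$, that set lies in no hyperplane. ∎

Extend $e$ and $E$ in (4.9) to the larger spaces by giving $e$ the $V$-coordinate $2K$ and making all other new entries zero.

**Theorem 2.** *For each $d$, the fixed Lagrangians $L'$ and $L''$ have the following property. For any $g_0\le g_1\le g_2$ in $\mathcal G$ there is a point $e$ such that, at the endpoint pair $(0,e+Ey)$ and for every $y\in\mathbb R^d$,*

*(a) $\quad f^D_{L'}=f_{L'}=g_0(y),\qquad f^A_{L'}=g_2(y)$;*

*(b) $\quad f^D_{L''}=g_0(y),\qquad f_{L''}=g_1(y),\qquad f^A_{L''}=g_2(y)$.*

*If the $g_i$ have computable descriptions, a rational $e$ can be computed from programs for them.*

*Proof.* (a) Consider an arc of finite cost with the given endpoints. It satisfies $\dot w\ge\rho'\ge0$ almost everywhere, and $\xi_w\ge r_{\rho'}(\xi)\ge0$ on the singular part. Since $w(0)=w(1)=0$, all these quantities vanish, and the remaining coordinates solve $\Sigma'$. Conversely, every solution of $\Sigma'$, with $w=0$, has finite cost.

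Propositions 2 and 4 assign to such a solution a number $r$ with $g_0(y)\le r\le1$. The only velocity entering $\mu^\sharp$ is that of the Lipschitz coordinate $\nu$, so the singular term in (1.1) is zero. By (3.7) and (4.3), the cost is exactly $r$.

Every $r$ with $g_0(y)\le r\le1$ occurs. To see this, take the solution of $\Sigma$ from Proposition 2(b), and let $j_2$ be the step function $\eta_2^\sharp$, with $j_2(0)=0$. It vanishes on $I_0$, and its total variation is at most $K\sum_kt_k<2K$. Let $V(t)$ be the variation of $j_2$ on $[0,t]$, plus the nonnegative multiple of $t$ that makes $V(1)=2K$. This is a solution of $\Sigma'$. Hence $f_{L'}=g_0(y)$, and (R2) gives the same dual value.

In any solution, (5.1) implies $j_2\ge\eta_2(a_k)^+$ almost everywhere on $I_k$ and $j_2=0$ almost everywhere on $I_k'$. If $j_2$ is continuous, then $\eta_2(a_k)\le0$ for all $k$, so $r\ge g_2(y)$ by (4.4). Conversely, if $g_2(y)\le r\le1$, the solution just constructed has $j_2=0$ and is Lipschitz. Thus $f^A_{L'}=g_2(y)$.

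(b) In the same way, the arcs of finite cost are the solutions of $\Sigma''$, and their cost is $r$. By (5.2), $j_1$ has no singular part, so the continuity argument gives $r\ge g_1(y)$. When $r\ge g_1(y)$, one can take $j_1=U_1=U_2=0$. Together with (a), this gives the values of $f_{L''}$ and $f^A_{L''}$.

By (R1), $f^D_{L''}$ is the lower semicontinuous hull of the nonnegative convex function $f_{L''}$. Discarding $j_1,U_1,U_2$ shows that $f_{L''}$ majorizes $f_{L'}$ composed with a projection. The latter is lower semicontinuous by (R2). Hence $f^D_{L''}\ge g_0(y)$.

For the reverse inequality, suppose $g_0(y)\le1$, and take the solution of $\Sigma'$ constructed above with $r=g_0(y)$. Given $\delta>0$, choose a Lipschitz function $j_1$ with compact support in $(0,1)$ such that
$$\int_0^1|j_1-\eta_1^\sharp|\,dt<\delta .$$
Put $U_1=N\sin^2\pi t$ and $U_2=\dot U_1$, with $N$ so large that $|dj_1/dt|\le U_1$. Both functions vanish at the ends, and
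$$\dot U_2+40U_1=N\big(20-(20-2\pi^2)\cos2\pi t\big)\ge0 .$$
Along this arc, $\rho''\le|j_1-\eta_1^\sharp|$. Let $w(0)=0$ and $\dot w=|j_1-\eta_1^\sharp|$. The resulting arc has cost $g_0(y)$ and ends within $\delta$ of $e+Ey$. Letting $\delta\to0$ gives $f^D_{L''}\le g_0(y)$. ∎

By (R1), every point at which a gap occurs in Theorem 2 lies outside $\operatorname{ri}\operatorname{dom}f_L$. Part (a) shows that the restriction to this relative interior is needed even when all the hypotheses hold. Part (b) shows that (C′) is needed in (R2). If instead (C) is dropped, the functions can be prescribed in their entirety, and not merely along a section.

**Corollary.** *Let $g_0\le g_2$ belong to $\mathcal G$, with $g_0$ finite somewhere. There is a time-independent polyhedral Lagrangian $L$ satisfying (S) and (C′) such that*
$$f_L(0,e+Ey)=g_0(y),\qquad f_L^A(0,e+Ey)=g_2(y)$$
*for all $y$, and both functions are $+\infty$ at all other endpoint pairs. Here $L$ depends on $g_0$ and $g_2$. Its coefficients are rational if these functions have computable descriptions.*

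*Proof.* Take $g_1=g_0$. The arcs constructed in part (a) satisfy
$$\|x(t)\|\le Nt,\qquad \|x(t)-x(1)\|\le N(1-t),$$
with $N$ independent of $y$ and $r$. For the coordinates of $\Sigma$ this follows from (3.5). For $j_2$ and $V$ it follows from (3.7) and the vanishing of $j_2$ on $(1/49,1]$.

Obtain $L$ from $L'$ by imposing, with infinite penalty,
$$\dot\tau=1,\qquad \|x\|\le N\tau,\qquad |x_i-e_i|\le N(1-\tau),$$
where $i$ runs over all coordinates except the $y$-coordinates of the registers. For large $N$, the point $e/2$ is interior to the new state constraint set. Since $L\ge L'$, the proof of (C′) remains valid, and (S) holds.

The new constraints force $\tau(t)=t$. They then force $x(0)=0$ and $x_i(1)=e_i$ for the indicated coordinates. An arc of finite cost therefore solves $\Sigma'$, and (3.3) gives $a(1)=b(1)$. So its terminal point has the form $e+Ey$. The lower bounds in Theorem 2(a) persist, and the arcs attaining them remain feasible. ∎

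## 6. Undecidability

One might still hope to replace the relative interior in (R1) by a weaker, checkable condition that recognizes exactly the endpoint pairs at which the conclusions hold. This is impossible, even for a single Lagrangian. We take $d=1$.

**Theorem 3.** *For each of the following properties, there is an algorithm assigning to every Turing machine a rational point $e$ such that the property holds exactly when the machine never halts.*

*(a) $f_{L'}(0,e)=f^A_{L'}(0,e)$.*

*(b) $f^D_{L''}(0,e)=f_{L''}(0,e)$.*

*(c) Some extremal for $L'$ joins $0$ to $e$.*

*(d) The minimum of $J_{\rho'}$ over the arcs in $\mathcal B$ from $0$ to $e$ is attained by an absolutely continuous arc.*

*(e) The point $e$ belongs to the reachable set $R$ of Theorem 1.*

*In particular, none of these properties is decidable, or even recursively enumerable. In (a) and (b), all the values are $0$ or $1$. In (c), a Lipschitz optimal arc always exists. In (d), every endpoint pair is interior to $\operatorname{dom}f_{\rho'}$.*

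*Proof.* Let $g^0\in\mathcal G$ vanish on $[0,1]$. If the machine never halts, put $g=g^\infty=g^0$. If it halts, put $g(y)=1-\sqrt y$ on $[0,1]$ and $g^\infty\equiv+\infty$.

Programs for descriptions of these functions can be computed from the machine. They list the zero vector as long as the machine runs. After it halts, they list the inequality $1\le0$ for $g^\infty$, and for $g$ the tangent inequalities
$$r\ge1-\frac s2-\frac y{2s},\qquad s\in(0,1]\text{ rational},$$
with denominators cleared. We use the resulting rational points $e$, with $y=0$.

For (a) and (b), apply Theorem 2 to the triple $(g^0,g,g)$.

For (c), use $(g,g,g)$. The proof of Theorem 2 provides a Lipschitz optimal arc. If the machine never halts, its cost is $0$. Since $L'\ge0$, we then have $M(0,0)=0$, and (R3) shows that $p=0$ is a coextremal. If the machine halts, an extremal would give, by (R3), a subgradient of $f_{L'}$ at $(0,e)$. This would restrict to a subgradient of $1-\sqrt y$ at $0$, and there is none.

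For (d), use $(g^0,g^0,g^\infty)$. The system $\Sigma'$ has a solution from $0$ to $e$, so the minimum is $0$ and the optimal arcs are exactly these solutions. By the proof of Theorem 2(a), one of them is absolutely continuous exactly when $g^\infty(0)$ is finite. Since $\rho'$ is real-valued, $f_{\rho'}$ is finite everywhere.

For (e), apply Propositions 2 and 4 with every $g_i$ equal to $g^\infty$. ∎
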